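# The Simulation Cost of Planning under Sparse Causality: $\exp\tilde\Theta(\sqrt T)$ with Counterfactuals, $\exp\tilde\Theta(T)$ without

Claude

*Autonomous unpublished manuscript*

**Keywords:** temporal credit assignment, counterfactual simulation, sample complexity

## Abstract

Causal credit assignment rests on the hope that a long task becomes easy when few actions cause each outcome and the agent can replay an episode under the same noise. We determine how far this holds, measured in worst-case simulator calls. Consider MDPs with horizon $T$, binary actions, outcomes in $[0,1]$ and arbitrary state spaces. Suppose that for each realization of the environment's noise the outcome depends on at most $k$ actions. Fix $k\ge2$ and a sufficiently small accuracy. An agent that can replay the noise of its own past can act near-optimally with $\exp(O(\sqrt T\log T))$ calls, and every such agent needs $\exp(\sqrt T/\operatorname{polylog}T)$ calls. An agent with only a generative model needs $\exp(\Omega(T))$ calls, as does an agent with replay but no sparsity. For $k=1$, polynomially many calls suffice. The square-root upper bound is information-theoretic and places no limit on computation.

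## 1 Introduction

An agent takes many actions and observes one outcome. Li, Lee and Bareinboim (2026) propose to find the responsible actions by counterfactual simulation, which changes some actions while holding the exogenous noise fixed. They argue that this helps most when causes are sparse, noise is high and reward is delayed. Their support is a set of variance and propagation bounds for Counterfactual Shapley values ($\phi$-values). They also report a benchmark on which the method saves episodes but not total simulation.

This leaves a question that concerns every algorithm. *If each outcome has only a few causes, how much simulation does near-optimal behavior require, and do counterfactuals reduce it?*

To see the difficulty, consider an audit. The agent makes $T$ decisions. The environment then selects two at random and pays according to whether they fit together. Every outcome has two causes, but the agent does not know which two while it acts. With no structure on the states, the available guarantee is that of sparse sampling (Kearns et al., 2002), which costs $\exp(O(T\log T))$ and ignores sparsity.

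We answer the question up to logarithmic factors in the exponent. For binary actions and a fixed small accuracy, the worst-case number of simulator calls is as follows.

| Causes per outcome | Generative model | Counterfactual replay |
|---|---|---|
| $k=1$ | $\operatorname{poly}(T)$ | $\operatorname{poly}(T)$ |
| fixed $k\ge2$ | $\exp\tilde\Theta(T)$ | $\exp\tilde\Theta(\sqrt T)$ |
| unrestricted | $\exp\tilde\Theta(T)$ | $\exp\tilde\Theta(T)$ |

The middle row is new and consists of three contributions.

- **Subexponential planning.** Sparsity and replay together reduce the exponent from $T$ to about $\sqrt T$. We assume no function class, coverage, mixing or convexity (Theorem 3.1).
- **Optimality of the square root.** No planner improves this exponent beyond logarithms, even with two causes per outcome (Theorem 3.2).
- **Necessity of counterfactuals.** With two causes per outcome, arbitrary resets and interventions still require $\exp(\Omega(T))$ calls (Theorem 3.3).

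Proofs are in Appendix A. Appendix C discusses earlier work and the origins of our tools.

## 2 Preliminaries

Logarithms are natural. We write $H$, $I$, $\mathrm{KL}$ and $\mathrm{TV}$ for entropy, mutual information, relative entropy and total variation.

### 2.1 Structural Causal Models and MDPs

**Definition 2.1 (MDP-SCM).** A model $\mathcal M$ has horizon $T\ge2$, actions $\mathcal A=\{0,\dots,A-1\}$ with $A\ge2$, independent noise variables $U=(U_1,\dots,U_{T+1})$, and measurable equations
$$S_1=f_0(U_1),\qquad S_{t+1}=f_t(S_t,X_t,U_{t+1}),\qquad Y=r(S_{T+1})\in[0,1].$$
States and noise take values in arbitrary standard Borel spaces.

Per-step rewards and discounting are covered by storing the running return in the state. Let $Y_x(u)$ be the outcome of the action sequence $x\in\mathcal A^T$ under noise $u$. We call the function $x\mapsto Y_x(u)$ the *table* at $u$.

An action sequence $a$ is *adapted* if each $a_t$ is a function of $U_{\le t}$. By backward induction, the optimal value of the MDP is $V^*=\max_{a\text{ adapted}}\mathbb E\,Y_a(U)$.

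### 2.2 Sparse Causality

**Definition 2.2 (Causes).** The *effect* of step $t$ at $u$ is the maximum of $|Y_x(u)-Y_{x'}(u)|$ over pairs $x,x'$ that differ only at $t$. Step $t$ is a *cause* at $u$ if its effect is nonzero. A model is *$k$-sparse* if every $u$ has at most $k$ causes. Its *total effect* is the expected sum of the $T$ effects.

This is the functional dependence test of Li et al. (2026), applied to contexts that fix all other actions. The causes may depend on all of the noise, including noise that arrives after the last action. A $k$-sparse model has total effect at most $k$.

Li et al. measure sparsity by counting nonzero $\phi$-values. With the noise held fixed, one count is bounded exactly when the other is.

**Proposition 2.3 (Sparse $\phi$-Values).** Let $A=2$. Let $\phi_t(u,x)$ be the Shapley values of the game that assigns to a set of steps the expected drop in $Y_x(u)$ when those actions are resampled uniformly, with $u$ and the other actions fixed. In a $k$-sparse model, at most $k$ of these values are nonzero at each $(u,x)$. Conversely, if at most $k$ are nonzero at each $(u,x)$, the model is $k4^k$-sparse.

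### 2.3 Planning with a Simulator

As in Kearns et al. (2002), a *planner* plays one real episode in an unknown model and may query a simulator before each action. Training a policy and then running it is a special case.

**Definition 2.4 (Access).** An *interventional* planner sees the real states and has a generative model. One query draws a fresh initial state, draws a fresh transition from any time, state and action, or evaluates $r$.

A *counterfactual* planner can in addition draw fresh noise, and it holds the real noise $U_{\le t}$ when choosing $X_t$. It may also make *replay* queries, which return the trajectory and outcome for a given pair $(u,x)$.

A planner is *$\epsilon$-optimal* on a class if its expected outcome is at least $V^*-\epsilon$ in every model of the class. Its *cost* is its worst-case number of queries. Computation is free.

Our planner uses the real noise only as a seed for the simulator. If the noise is hidden, an exact posterior sample of $U_{t+1}$ given $(S_t,X_t,S_{t+1})$ serves equally well, since it has the same joint law with the episode. This is the usual abduction step.

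## 3 How Counterfactuals Help Planning

**Theorem 3.1 (Square-Root Upper Bound).** Let $1\le k\le T$, $0<\epsilon<1$ and $\kappa=k\sqrt{\log A}/\epsilon$. There is a counterfactual planner that is $\epsilon$-optimal on all $k$-sparse models and has cost at most
$$\exp\Big(O\big((\kappa\sqrt T+\kappa^2)\log(TA/\epsilon)\big)\Big),$$
with an absolute implied constant. If one query returns a whole table, the same bound holds on all models of total effect at most $k$.

The second statement covers nonconvex multistage stochastic programs over $\mathcal A^T$ in which each decision can move the objective by at most $k/T$.

**Theorem 3.2 (Counterfactual Lower Bound).** There are absolute constants $\epsilon_0,C>0$ such that, for large $T$, every counterfactual planner that is $\epsilon_0$-optimal on all $2$-sparse models with binary actions has cost at least $\exp(\sqrt T/\log^CT)$. This holds even if queries return whole tables.

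**Theorem 3.3 (Interventional Lower Bound).** There is an absolute constant $\epsilon_0>0$ such that every interventional planner that is $\epsilon_0$-optimal on all $2$-sparse models with binary actions has cost $\exp(\Omega(T))$.

Both lower bounds also hold for any fixed accuracy $\epsilon<1$ if $2$ is replaced by a large enough constant $k(\epsilon)$. They fail for a single cause.

**Proposition 3.4 (One Cause).** There is an interventional planner of cost $\operatorname{poly}(T,A,1/\epsilon)$ that is $\epsilon$-optimal on all $1$-sparse models.

The remaining entries of the table are standard. Sparse sampling to depth $T$ gives the $\exp(O(T\log T))$ upper bounds. Without sparsity, a lock that rewards one secret action sequence needs $2^{\Omega(T)}$ replays.

**Remark 3.5 (Counterfactual Independence).** The sampler CtfSim of Li et al. reuses an observed transition when the state and action match, and otherwise draws a fresh one. A generative model can implement it. Theorem 3.3 therefore applies to $\phi$-PPO with this sampler, and to every other method built from episodes and resets. Replacing the true SCM by a counterfactually independent one preserves the optimal policy, but it can forfeit the gain in Theorem 3.1.

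## 4 Planning with an Imagined Past

By the minimax theorem, it will suffice to plan well on average over any known, finitely supported prior on models. Fix such a prior on models of total effect at most $k$. Draw $\mathcal M$ from it, and let $a$ be an optimal adapted sequence for $\mathcal M$. Then $a_{\le t}$ is a function of $\nu_t=(\mathcal M,U_{\le t})$.

The planner maintains an *imagined past* $a'$, which is approximately a posterior sample of $a$, and acts as though it had played $a'$. New data can change its beliefs about earlier optimal actions. We arrange that this almost never concerns a finished block of steps, and only rarely concerns the current block. When it does, the planner rewrites the current block of $a'$. The real and imagined actions then disagree there, which matters only if the block contains a cause.

**Blocks.** Fix integers $B,L,m\ge1$. Split $\{1,\dots,T\}$ into $K=\lceil T/B\rceil$ consecutive blocks $I_1,\dots,I_K$ of length at most $B$. Let $t_b$ be the last step of $I_b$, and let $b(t)$ be the block containing $t$.

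Round all tables down to multiples of $\eta=\epsilon/(8T)$, so that only finitely many tables are possible. Let $F$ be the rounded table at the real noise $U$. Let $w_b\in[0,1]$ be the largest change in $F$ obtainable by changing actions only in $I_b$. It is at most $\eta$ plus the sum of the effects in $I_b$, so
$$\mathbb E\sum_b w_b\le k+T\eta\le2k.\tag{1}$$

**Definition 4.1 (Probes and Bundles).** A *probe of depth $j$* at $u_{\le t}$ extends $u_{\le t}$ by fresh noise to a full sequence $u'$ and records the rounded table at $u'$. If $j\ge1$, it also records an independent bundle of depth $j-1$ at $u'_{\le s}$ for each $t<s\le T$. A *bundle of depth $j$* consists of $2m$ independent probes of each depth $0,\dots,j$.

At each time $t$ the planner collects a bundle of depth $L+K$ at $U_{\le t}$. These data do not depend on its actions.

**Data used by the planner.** For an *offset* $J\in\{0,\dots,L\}$, put $j(J,t)=J+K-b(t)$. This depth falls by one from each block to the next. Let $Z^J_t$ consist of the following probes collected at time $t$:

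- all probes of depth less than $j(J,t)$;
- the first $n^J_t$ probes of depth $j(J,t)$, where $m\le n^J_t<2m$.

Set $Z^J_{T+1}=F$ and $Z^J=Z^J_{1:T+1}$.

**Lemma 4.2 (Finished Blocks Are Stable).** The integers $n^J_t$ can be chosen, depending on the prior, so that for all $J$ and $b$,
$$I\big(a_{\le t_b};Z^J_{>t_b}\mid Z^J_{\le t_b}\big)\le T\log A/m.$$

Inside a block, later data can still reveal something about $a_t$. We measure this, weighted by the importance of the block, by
$$\Gamma_J=\sum_{t=1}^T\mathbb E\Big[w_{b(t)}\,\mathrm{KL}\Big(P(a_t\mid a_{<t},Z^J)\,\Big\|\,P(a_t\mid a_{<t},Z^J_{\le t})\Big)\Big].$$

**Lemma 4.3 (Hindsight Is Small at Some Offset).** For some $J\in\{0,\dots,L-1\}$,
$$\Gamma_J\le\frac{2kB\log A}{L}+\frac{T(\log A+2)}{\sqrt m}.$$

The reason is that whatever hindsight reveals at offset $J$ can be simulated in advance at offset $J+1$. One action has only $\log A$ entropy to lose across all offsets.

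**Algorithm 1 (Imagined-Past Planner).** Take $J$ from Lemma 4.3 and write $Z=Z^J$. For $b=1,\dots,K$:

1. For each $t\in I_b$, play $X_t\sim P(a_t\mid a_{<t},Z_{\le t})$. Here $a_{<t}$ is set to $a'$ on earlier blocks and to the real actions on $I_b$. Let $Q_b$ be the resulting law of $X_{I_b}$ given $Z$ and the earlier blocks of $a'$.
2. Let $R_b=P(a_{I_b}\mid a_{<I_b}=a'_{<I_b},Z_{\le t_b})$. Both $Q_b$ and $R_b$ are known at time $t_b$. Draw $a'_{I_b}$ from a maximal coupling of $Q_b$ and $R_b$, conditioned on its first coordinate being $X_{I_b}$.

Conditional laws on null events are taken to be uniform.

The regret is of order $k\sqrt{B\log A/L}$, and the nesting depth is about $L+T/B$. Balancing the two gives the square root.

## 5 Hard Environments

Both lower bounds end with an audit.

**Lemma 5.1 (Audit).** Suppose that at some step of a binary-action model the state determines a nonempty list of at most $M$ constraints, each on at most a constant number of bits of the state. Suppose that, once the noise is fixed, the list does not depend on the actions and each bit depends on at most one action. Let $\rho$ be the fraction of violated constraints. One can append $O(M)$ steps and an outcome so as to obtain either of the following.

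1. The model is $2$-sparse. The optimal continuation value is $7/10$ if $\rho=0$, and is always at most $7/10-\gamma\rho$.
2. For any chosen $p\ge1$, the model is $3p$-sparse. The optimal continuation value is $1$ if $\rho=0$, and is always at most $(1-\gamma\rho)^p$.

Here $\gamma>0$ depends only on the number of bits per constraint.

We use four published results. In each, $\gamma_i>0$ is an absolute constant.

- **(F1) Depth-robust graphs** (Erdős et al., 1975). For large $n$ there is a graph on $\{1,\dots,n\}$ with $O(n\log n)$ edges, directed from smaller to larger vertices, in which deleting any set of at most $\gamma_1n$ vertices leaves a directed path on at least $\gamma_1n$ vertices. We may assume in-degree at most $\Delta=O(\log n)$: remove the edges into the few vertices of larger in-degree and halve $\gamma_1$.
- **(F2) Codes** (Spielman, 1996). Messages of $s$ bits have a binary encoding of length $O(s)$ and relative distance at least $\gamma_2$, computed by a circuit of size $O(s)$. We may assume each codeword begins with its message.
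- **(F3) Assignment testers** (Dinur, 2007, building on Ben-Sasson and Sudan, 2008; see also Goldreich and Meir, 2007). Every satisfiable circuit of size $s$, inputs included, has a list of at most $s\operatorname{polylog}s$ constraints, each on $O(1)$ of its input bits and some auxiliary bits, with two properties. Every accepted input extends to an assignment satisfying all constraints. If an input has relative distance $\delta$ from the accepted inputs, every extension violates at least a $\gamma_3\delta$ fraction.
- **(F4) Sparse matrices** (Gallager, 1963). For large $n$ divisible by $6$ there is $G\in\mathbb F_2^{n\times n/2}$ with at most three ones per row, in which any set of at most $\gamma_4n$ rows is linearly independent. It is the transposed parity-check matrix of a $(3,6)$ low-density code.

### 5.1 Against Counterfactual Planners

Take the graph of (F1). Let $d=\lfloor\gamma_1n\rfloor-1$, and let $\mathbb F$ be a field of characteristic two and size $q\in(n^3,2n^3]$. There is one round per vertex.

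In round $v$ the agent commits to a message $y_v=(y_v^1,\dots,y_v^d)$, where $y_v^\ell\in\mathbb F^{\Delta+1}$. One coordinate of $y_v^\ell$ is the *mask*. Each in-neighbor $i$ of $v$ has its own separate coordinate, written $y_v^\ell[i]$. The environment then draws a *challenge* $c_v$ uniformly from $(\mathbb F\setminus\{0\})^{\Delta+1}$. Messages are *adapted* if $y_v$ is a function of $c_{<v}$.

Let $\mathsf H_c$ be the linear map whose output lists:

- **(a)** $y_v^1[i]$, for each edge $(i,v)$;
- **(b)** $y_v^{\ell+1}[i]-\langle c_i,y_i^\ell\rangle$, for each edge $(i,v)$ and each $\ell<d$;
- **(c)** $\langle c_v,y_v^d\rangle$, for each $v$.

Let $h$ be $1$ on group (a) and $0$ elsewhere. The equation $\mathsf H_ce=h$ can be solved online on any small set of scenarios, but it is far from solvable online in general.

**Lemma 5.2 (Hiding).** For every set $\mathcal C$ of fewer than $2^d$ challenge sequences, there is an adapted $e$ with $\mathsf H_ce(c)=h$ for all $c\in\mathcal C$.

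**Lemma 5.3 (Robustness).** For every adapted $e$, with probability at least $1-1/n$, every solution $e'$ of $\mathsf H_ce'=h$ differs from $e(c)$ in more than $\gamma_1n$ rounds.

There are $n$ rounds of about $n$ bits each, which is why $d$ is about $\sqrt T$.

### 5.2 Against Interventional Planners

Take $G$ from (F4) and let $g=\lceil2/\gamma_4\rceil$. The first $gn$ actions fill an array $x\in\{0,1\}^{n\times g}$. The next noise variable consists of:

- a uniform $z\in\mathbb F_2^{n/2}$;
- an $n\times g$ bit array $\xi$, uniform subject to $\bigoplus_j\xi_{ij}=(Gz)_i$ for all $i$;
- an independent uniform bit array $\xi'$.

The model $\mathcal M_s$ has a secret array $s$. Its state displays $o_{ij}=\xi_{ij}$ if $x_{ij}=s_{ij}$, and $o_{ij}=\xi'_{ij}$ otherwise. The null model $\mathcal M_\varnothing$ always displays $o=\xi'$. The state records $o$ and the actions, but not $z,\xi,\xi'$.

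The agent next writes $z'\in\mathbb F_2^{n/2}$. Finally, the $n$ constraints $\bigoplus_jo_{ij}=(Gz')_i$ are audited.

With fresh noise, the display is exactly uniform unless many rows of $x$ are correct. With replay, the agent can see both possible values of every displayed bit at once.

## 6 Conclusion

In the worst case, neither a fixed bound $k\ge2$ on the number of causes nor counterfactual replay removes the exponential cost of a long horizon. Together they reduce the exponent to its square root, and up to logarithms no further. Counterfactual simulation thus has a provable advantage over every method based on resets. Polynomial guarantees for causal credit assignment will need an assumption beyond sparsity.

# Supplementary Materials

## A Proofs

### A.1 The Planner (Section 4)

A *copy* of $Z^J_{>t}$ is a variable that, given $\nu_t$, has the same law as $Z^J_{>t}$ and is independent of $Z^J_{\le t}$. The real future $Z^J_{>t}$ is itself independent of $Z^J_{\le t}$ given $\nu_t$, and $a_{\le t}$ is a function of $\nu_t$. So every copy $W$ satisfies
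$$(a_{\le t},Z^J_{\le t},W)\overset{d}{=}(a_{\le t},Z^J_{\le t},Z^J_{>t}).\tag{2}$$

For $t<s\le T$, the variable $Z^J_s$ is a fixed part of a bundle of depth $j(J,s)\le j(J,t)$. This inequality is strict when $t$ ends a block. Definition 4.1 therefore gives two facts.

- **(i)** Each probe of depth $j(J,t)+1$ collected at time $t$ determines a copy of $Z^J_{>t}$.
- **(ii)** If $t$ ends a block, so does each probe of depth $j(J,t)$ collected at time $t$ and not included in $Z^J_t$.

**Proof of Lemma 4.2.** Fix $J$ and choose $n^J_t$ in increasing order of $t$. Let $\Pi_1,\dots,\Pi_{2m}$ be the probes of depth $j(J,t)$ at time $t$. Let $E$ consist of $Z^J_{<t}$ and the shallower probes at time $t$. By the chain rule,
$$\sum_{n=m}^{2m-1}I(a_{\le t};\Pi_{n+1}\mid E,\Pi_{\le n})\le H(a_{\le t})\le T\log A.$$
Let $n^J_t$ be an index $n$ whose term is at most $T\log A/m$. If $t$ ends a block, $\Pi_{n+1}$ determines a copy of $Z^J_{>t}$ by (ii). Data processing and (2) give the claim. ∎

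**Proof of Lemma 4.3.** Fix $t$, and write $w=w_{b(t)}$, which is a function of the table $F$. Let $\mathcal G_J=\sigma(a_{<t},Z^J_{\le t})$. These $\sigma$-fields increase with $J$. Let $p_J$ be the law of $a_t$ given $\mathcal G_J$, and put $D_J=\mathrm{KL}(p_{J+1}\|p_J)$. Let $\Gamma_{J,t}$ be the $t$-th term of $\Gamma_J$.

*Step 1: Replace hindsight by deeper simulation.* By (i), the first $m$ probes of depth $j(J,t)+1$ give copies $W_1,\dots,W_m$ of $Z^J_{>t}$. They are $\mathcal G_{J+1}$-measurable because $n^{J+1}_t\ge m$. Let $w(W_i)$ be the weight computed from the final table of $W_i$. By (2),
$$\Gamma_{J,t}=\mathbb E\big[w(W_i)\,\mathrm{KL}\big(P(a_t\mid\mathcal G_J,W_i)\,\|\,p_J\big)\big]\le\mathbb E[w(W_i)D_J].$$
The inequality is conditional Jensen. Indeed, $P(a_t\mid\mathcal G_J,W_i)=\mathbb E[p_{J+1}\mid\mathcal G_J,W_i]$, while $p_J$ and $w(W_i)$ are determined by $(\mathcal G_J,W_i)$. Averaging over $i$ gives
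$$\Gamma_{J,t}\le\mathbb E[\bar w_JD_J],\qquad \bar w_J=\frac1m\sum_{i=1}^mw(W_i).$$

*Step 2: Use one weight for all offsets.* Let $\bar w$ be the average weight of the first $m$ probes of depth $0$ at time $t$. It is $\mathcal G_0$-measurable, and $\mathbb E\bar w=\mathbb Ew$. Given $\nu_t$, both $\bar w$ and $\bar w_J$ are averages of $m$ independent $[0,1]$ variables with mean $\mathbb E[w\mid\nu_t]$. Hence $\|\bar w_J-\bar w\|_2\le1/\sqrt m$.

Next, $0\le D_J\le\mathbb E[-\log p_J(a_t)\mid\mathcal G_{J+1}]$. For $s\ge0$ we have $P(-\log p_J(a_t)>\log A+s)\le e^{-s}$, so $\|D_J\|_2\le\log A+2$. By Cauchy–Schwarz,
$$\Gamma_{J,t}\le\mathbb E[\bar wD_J]+(\log A+2)/\sqrt m.$$

*Step 3: Telescope.* We have $\mathbb E[D_J\mid\mathcal G_J]=H(p_J)-\mathbb E[H(p_{J+1})\mid\mathcal G_J]$. Since $\bar w$ is $\mathcal G_0$-measurable,
$$\sum_{J=0}^{L-1}\mathbb E[\bar wD_J]=\mathbb E\big[\bar w\,(H(p_0)-H(p_L))\big]\le\mathbb E[w]\log A.$$
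By (1), $\sum_t\mathbb Ew_{b(t)}\le2kB$. Summing over $t$ and averaging over $J$ proves the lemma. ∎

**Proof of Theorem 3.1.** We first treat planners that read tables, under the fixed prior.

*Step 1: The imagined past has almost the right law.* Let $P_b=P(a_{I_b}\mid a_{<I_b},Z)$. View $P_b$, $Q_b$ and $R_b$ as kernels depending on $Z$ and on the earlier blocks. Given $Z$, the sequence $a$ has law $\prod_bP_b$, and $a'$ has law $\prod_bR_b$. By the chain rule and Lemma 4.2,
$$\mathrm{KL}\big(\mathrm{law}(a,Z)\,\|\,\mathrm{law}(a',Z)\big)=\sum_bI(a_{I_b};Z_{>t_b}\mid a_{<I_b},Z_{\le t_b})\le\frac{KT\log A}m.$$
The $b$-th summand equals $\mathbb E\,\mathrm{KL}(P_b\|R_b)$ with the kernels evaluated along $a$. Put $\delta=T\sqrt{\log A/m}$. By Pinsker's inequality, the laws of $(a,Z)$ and $(a',Z)$ are within $\delta$ in total variation, and $\mathbb E\,\mathrm{TV}(P_b,R_b)\le\delta$ along $a$. Since $F$ is part of $Z$,
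$$\mathbb EF(a')\ge\mathbb EF(a)-\delta\ge\mathbb EV^*-\eta-\delta.$$

*Step 2: Rewriting blocks costs little.* Changing one block at a time shows that
$$Y_X(U)\ge F(X)\ge F(a')-\sum_bw_b\mathbf 1\{X_{I_b}\ne a'_{I_b}\}.$$
Given $Z$ and $a'_{<I_b}$, the $b$-th event has probability $\mathrm{TV}(Q_b,R_b)$. Evaluating the kernels along $a$ instead of $a'$ changes the expectation by at most $\delta$. Replacing $R_b$ by $P_b$ changes it by at most another $\delta$. Thus, with kernels along $a$,
$$\mathbb E\big[w_b\mathbf 1\{X_{I_b}\ne a'_{I_b}\}\big]\le\mathbb E[w_b\mathrm{TV}(P_b,Q_b)]+2\delta.$$
Because $w_b$ is a function of $Z$, the chain rule within each block gives $\sum_b\mathbb E[w_b\mathrm{KL}(P_b\|Q_b)]=\Gamma_J$. Cauchy–Schwarz, Pinsker's inequality and (1) now give
$$\sum_b\mathbb E[w_b\mathrm{TV}(P_b,Q_b)]\le\sqrt{2k}\,\sqrt{\Gamma_J/2}.$$
The regret averaged over the prior is therefore at most $\eta+(2K+1)\delta+\sqrt{k\Gamma_J}$.

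*Step 3: Parameters.* Take
$$B=\lceil\sqrt T/\kappa\rceil,\qquad L=\lceil16\kappa^2B\rceil,\qquad m=\big\lceil\big(12T^2(\log A+2)/\epsilon^2\big)^2\big\rceil.$$
Lemma 4.3 gives $k\Gamma_J\le\epsilon^2/8+\epsilon^2/12\le\epsilon^2/4$. Also $(2K+1)\delta\le3T\delta\le\epsilon/4$ and $\eta\le\epsilon/8$. The average regret is at most $\epsilon$.

*Step 4: Remove the prior.* The bundles collected do not depend on the prior, and they take finitely many values. So there are finitely many deterministic rules mapping the bundles seen so far to actions. Algorithm 1 is a mixture of these rules.

For any finite family of models, Step 3 and von Neumann's minimax theorem give one mixture with regret at most $\epsilon$ on every member. For a single model, the mixtures with regret at most $\epsilon$ form a closed subset of a compact simplex. These subsets have the finite intersection property. Hence one mixture works for all models of total effect at most $k$.

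*Step 5: Count queries.* Let $N_j$ be the largest number of tables in a bundle of depth $j$, with $N_{-1}=0$. Then $N_j\le N_{j-1}+2m(1+TN_{j-1})$, so $1+N_j\le(1+2mT)^{j+1}$. The planner reads at most $T(1+2mT)^{L+K+1}$ tables. Since $L+K+1=O(\kappa\sqrt T+\kappa^2)$, this is the stated bound.

In a $k$-sparse model, a table can be recovered by replaying the at most $(TA)^k$ sequences with at most $k$ nonzero actions. Indeed, setting all non-causes to zero never changes the outcome. So every cause is witnessed by two of these sequences that differ only at that step. Once the causes are known, every entry of the table equals a known replayed entry. The factor $(TA)^k$ is absorbed in the bound. ∎

### A.2 Lower Bounds (Section 5)

**Proof of Lemma 5.1.** Replace each constraint by exactly $C_0$ clauses of three literals, with private auxiliary bits, so that they can all be satisfied exactly when the constraint holds. Here $C_0$ depends only on the number of bits per constraint. The agent writes the auxiliary bits. It can satisfy every clause if $\rho=0$, and it must violate at least a $\rho/C_0$ fraction in general.

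For version 2, the final noise selects $p$ clauses independently and uniformly. The outcome is $1$ if all of them hold and $0$ otherwise.

For version 1, apply the gadget of Garey et al. (1976). It replaces a three-literal clause by ten clauses of at most two literals, using one more auxiliary bit. The best choice of that bit satisfies seven of the ten if the original clause holds, and six otherwise. The final noise selects one small clause uniformly, and the outcome is its truth value.

Selections are made by uniform variables on $[0,1]$, so the noise law does not depend on the list. With the noise fixed, the outcome reads at most $3p$ or $2$ bits, each depending on at most one action. Take $\gamma=1/(10C_0)$. ∎

**Proof of Lemma 5.2.** For each prefix $c_{<v}$ of a member of $\mathcal C$, let $c_v^*$ be a most frequent next challenge among members with that prefix. Call step $v$ of $c\in\mathcal C$ *light* if $c_v\ne c_v^*$. A light step at least halves the number of members sharing the prefix. So each $c\in\mathcal C$ has at most $d-1$ light steps.

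Define $e_v$ recursively on these prefixes, and set it to zero elsewhere. Put
$$e_v^1[i]=1,\qquad e_v^{\ell+1}[i]=\langle c_i,e_i^\ell\rangle$$
for each in-neighbor $i$, and set unused coordinates to zero. Choose the mask of $e_v^\ell$ so that $\langle c_v^*,e_v^\ell\rangle=0$. This determines it uniquely, since challenges have nonzero coordinates. Then $e$ is adapted and meets the requirements in groups (a) and (b).

Fix $c\in\mathcal C$, and let $\lambda_v$ count its light steps up to and including $v$. We show by induction on $v$ that $\langle c_v,e_v^\ell\rangle=0$ whenever $\ell>\lambda_v$.

If step $v$ is not light, this holds by construction. If it is light and $\ell>\lambda_v$, then $\ell\ge2$ and $\ell-1>\lambda_i$ for every $i<v$. By induction, all coordinates $e_v^\ell[i]$ vanish. So does the mask, and $e_v^\ell=0$.

Since $d>\lambda_v$ for every $v$, group (c) vanishes. ∎

**Proof of Lemma 5.3.** A nonzero vector fixed before $c_v$ is drawn is orthogonal to $c_v$ with probability at most $1/(q-1)$. So, except with probability $nd/(q-1)\le1/n$, for all $v$ and $\ell$,
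$$e_v^\ell\ne0\quad\Longrightarrow\quad\langle c_v,e_v^\ell\rangle\ne0.\tag{3}$$

Suppose that (3) holds and that a solution $e'$ differs from $e$ in at most $\gamma_1n$ rounds. By (F1), there is a path $v_0,\dots,v_d$ on which they agree. Group (a) gives $e^1_{v_1}[v_0]=1$. If $e^\ell_{v_\ell}\ne0$ and $\ell<d$, then (3) and group (b) give $e^{\ell+1}_{v_{\ell+1}}[v_\ell]\ne0$. Hence $e^d_{v_d}\ne0$, and (3) contradicts group (c). ∎

**Proof of Theorem 3.2.**

*Step 1: The models.* For an adapted message sequence $\theta$ and a bit $\beta$, put
$$\sigma(c)=\mathsf H_c\theta(c)+\beta h.$$
In the model $\mathcal M_{\theta,\beta}$ the state is the whole history of actions and noise. In round $v$ the agent writes a string of $O(n\log^2n)$ bits, meant to be the (F2) encoding of $y_v$. It then sees $c_v$.

Consider the circuit that accepts when all $n$ strings are codewords whose messages satisfy $\mathsf H_cy=\sigma(c)$. It has size $n^2\operatorname{polylog}n$. It is satisfiable, by Lemma 5.2 with $\mathcal C=\{c\}$. After round $n$, the agent writes the auxiliary bits of its (F3) tester, and the tester's constraints are audited using version 1 of Lemma 5.1. We choose the circuit and tester as fixed functions of $(c,\sigma(c))$.

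All these models are $2$-sparse. After padding with idle steps they share a horizon $n^2\operatorname{polylog}n$. For a given large $T$, we can thus take $n\ge\sqrt T/\operatorname{polylog}T$.

*Step 2: Their values.* If $\beta=0$, the agent can encode $\theta$ and achieve $\rho=0$. So $V^*=7/10$.

Let $\beta=1$, and take any adapted action sequence. Decoding each string to a nearest codeword gives adapted messages $y$. Apply Lemma 5.3 to $e=y-\theta$. If $y'$ is the message sequence of an accepted input, then $y'-\theta(c)$ solves $\mathsf H_ce'=h$. So with probability at least $1-1/n$, every such $y'$ differs from $y$ in more than $\gamma_1n$ rounds.

In each of those rounds, the written string has relative distance at least $\gamma_2/2$ from the encoding of $y'_v$. By (F3), $\rho\ge\rho_0:=\gamma_1\gamma_2\gamma_3/2$. Therefore $V^*\le7/10-\gamma\rho_0/2$.

*Step 3: Indistinguishability.* Draw $\theta$ uniformly from the finite vector space of adapted message sequences. The models share their transitions and noise laws. Any replay, table query or evaluation of $r$ can be answered from one value of $\sigma$. A planner of cost $N$, together with its real outcome, can thus be simulated with $N+1$ queries to $\sigma$.

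Suppose $N+1<2^d$. Fix all randomness other than $\theta$. A given transcript occurs exactly when $\sigma$ takes specified values on a specified set $\mathcal C$ of size less than $2^d$. Let $e$ be given by Lemma 5.2 for this set. Then $(\theta,1)$ and $(\theta+e,0)$ give the same values on $\mathcal C$, and $\theta\mapsto\theta+e$ is a bijection. Each transcript is therefore equally likely under $\beta=0$ and $\beta=1$.

It follows that the planner's average outcome under $\beta=0$ is at most $7/10-\gamma\rho_0/2$. It is not $\epsilon_0$-optimal for $\epsilon_0=\gamma\rho_0/4$. Hence an $\epsilon_0$-optimal planner has $N\ge2^d-1$, which is the stated bound.

With version 2 of the audit, the two values are $1$ and at most $(1-\gamma\rho_0)^p+1/n$. Their gap exceeds any fixed $\epsilon<1$ once the constant $p$ and $n$ are large. ∎

**Proof of Theorem 3.3.** Use the models of Section 5.2 with version 1 of the audit. Each constraint has at most $g+3$ bits. With the noise fixed, each bit depends on at most one action. So the models are $2$-sparse and have horizon $O(n)$, and we may take $n=\Omega(T)$.

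*Step 1: Their values.* In $\mathcal M_s$, playing $x=s$ makes the constraints satisfiable, so $V^*=7/10$.

In $\mathcal M_\varnothing$, the vector of row parities of $o$ is uniform in $\mathbb F_2^n$. There are at most $2^{n/2}$ vectors $Gz'$, and a Hamming ball of radius $n/10$ has at most $2^{0.47n}$ points. So except with probability $2^{-0.03n}$, every $z'$ has $\rho\ge1/10$. For large $n$ this gives $V^*\le7/10-\gamma/20$.

*Step 2: Most queries reveal nothing.* Call $x$ *informative* for $s$ if more than $\gamma_4n$ rows of $x$ equal the corresponding rows of $s$. We claim that $o$ is uniform in $\mathcal M_s$ whenever $x$ is not informative.

Given $z$, the rows of $o$ are independent. A row with a mismatch uses only a proper subset of the bits $\xi_{ij}$, so it is uniform whatever $z$ is. A matching row is uniform subject to having parity $(Gz)_i$. By (F4), the parities of the matching rows are jointly uniform. This proves the claim.

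For fixed $x$ and uniform $s$, a union bound over sets of rows shows that $x$ is informative with probability at most $2^n2^{-g\gamma_4n}\le2^{-n}$.

*Step 3: Coupling.* The models $\mathcal M_s$ and $\mathcal M_\varnothing$ have the same outcome function. Their transition kernels agree except at step $gn$ with an informative array. Couple the planner's runs in the two models until such an array is first used, in a query or in the real episode. The run in $\mathcal M_\varnothing$ does not depend on $s$. For uniform $s$, the runs therefore separate with probability at most $(N+1)2^{-n}$.

The average regret over $s$ is at least $\gamma/20-(N+1)2^{-n}$. Taking $\epsilon_0=\gamma/40$ forces $N=\Omega(2^n)$.

With version 2 of the audit, the regret is at least $1-(1-\gamma/10)^p-2^{-0.03n}-(N+1)2^{-n}$. This handles any fixed $\epsilon<1$. ∎

### A.3 Sparse Causality (Sections 2 and 3)

**Proof of Proposition 2.3.** Fix $u$ and write $Y_x(u)=\sum_S\hat Y(S)\chi_S(x)$ in the Fourier basis of the cube. The game assigns to a set of steps the sum of $\hat Y(S)\chi_S(x)$ over all $S$ meeting that set. By linearity and the Shapley axioms,
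$$\phi_t(u,x)=\sum_{S\ni t}\frac{\hat Y(S)\chi_S(x)}{|S|}=\frac{\Psi(x)-\Psi(x^{\oplus t})}2,\qquad\Psi=\sum_{S\ne\emptyset}\frac{\hat Y(S)}{|S|}\chi_S,$$
where $x^{\oplus t}$ is $x$ with bit $t$ flipped. So $E_t=\{x:\phi_t(u,x)\ne0\}$ is nonempty exactly when $t$ is a cause. This proves the first claim.

For the converse we apply the argument of Simon (1983) to $\Psi$. Let $x\in E_t$. For all but at most $2k$ coordinates $s$, flipping $s$ changes $\Psi$ neither at $x$ nor at $x^{\oplus t}$, and then $x^{\oplus s}\in E_t$. A nonempty subgraph of the cube with minimum degree at least $T-2k$ has at least $2^{T-2k}$ vertices. So each nonempty $E_t$ has density at least $4^{-k}$. The densities sum to at most $k$, so there are at most $k4^k$ causes. ∎

**Proof of Proposition 3.4.** In a $1$-sparse model, $Y_x(u)=Y_{\mathbf 0}(u)+\sum_tg_t(u,x_t)$ with $g_t(u,0)=0$. Put $\bar g_t(x)=\mathbb E[g_t(U,x)\mid U_{\le t}]$. Every planner has value $\mathbb EY_{\mathbf 0}+\sum_t\mathbb E\bar g_t(X_t)$. Its regret is therefore $\sum_t\mathbb E[\max_x\bar g_t(x)-\bar g_t(X_t)]$.

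Let $Q^0_t(s,x)$ be the value of playing $x$ in state $s$ and $0$ afterwards. Additivity gives $\bar g_t(x)=Q^0_t(S_t,x)-Q^0_t(S_t,0)$. Estimate each $Q^0_t(S_t,x)$ from $\lceil AT^2/\epsilon^2\rceil$ rollouts and act greedily. The expected largest estimation error at each step is at most $\epsilon/(2T)$, so the regret is at most $\epsilon$. ∎

## B Limitations and Future Work

**Limitations.** The planner in Theorem 3.1 comes from a minimax argument and is not a practical algorithm. It needs the real episode's past noise or exact abduction. Efficient computation should not be expected in general, since auditing one random edge of a graph already encodes Max-Cut. The lower bounds are worst-case statements about constructed environments. Sparsity is a property of the SCM, and another SCM for the same MDP may fail to be sparse.

**Future work.** The bounds match in $T$ for fixed $k$ and $\epsilon$, up to logarithmic factors in the exponent. The optimal joint dependence on $T$, $k$ and $\epsilon$ remains open.

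## C Related Work: Detailed Comparison

**A. Counterfactual simulation.** Shared noise is used for policy search by Ng and Jordan (2000) and Buesing et al. (2019), and for world models by Kim et al. (2026). Our question and our notion of sparsity come from Li et al. (2026). They bound the gradient variance of exact $\phi$-values, whereas we bound the total simulation needed for global near-optimality. Krishnamurthy et al. (2025) compare forms of reset access for learning within a policy class. Efroni et al. (2022) exploit sparsity among state factors.

**B. Planning without state structure.** Sparse sampling (Kearns et al., 2002) and generic scenario trees (Shapiro and Nemirovski, 2005) have size exponential in the horizon. Cetin et al. (2025) avoid this for packing problems by running stochastic gradient steps on a convex relaxation. Our nested probes resemble their recursive conditional sampling, but our objective need not be convex. The analysis borrows three known devices:

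- information-theoretic analysis of posterior sampling (Russo and Van Roy, 2016);
- passage from Bayesian to worst-case guarantees by minimax duality (Bubeck et al., 2015);
- the entropy pigeonhole argument of correlation rounding (Raghavendra and Tan, 2012).

The new ingredients are the effect-weighted pigeonhole over simulation depth and the rewriting of an imagined past.

**C. Probabilistically checkable interaction.** Condon et al. (1997) and Arnon et al. (2022) prove computational hardness for games against nature whose outcome reads few bits. They are the closest precedents for Theorem 3.2. Propagating a false claim through random challenges follows the sum-check protocol (Lund et al., 1992), and both hiding arguments are forms of secret sharing (Shamir, 1979). Mahmoody et al. (2013) use depth-robust graphs to tolerate cheating in a constant fraction of steps. Here these ideas yield an unconditional query lower bound whose exponent is matched, up to logarithms, by an upper bound.
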